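# Policy Arbitrage: Shorting Order Statistics in the Newsvendor Problem with Continuous Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy averaging treats ordering rules as securities and allows short positions in them. We ask whether this market admits *arbitrage*: a fixed zero-sum portfolio, a small multiple of which lowers the expected cost of sample average approximation (SAA) under every continuous demand distribution with a finite mean. We take the order statistics of $t$ i.i.d. demands as the securities, and write $\tau$ for the critical ratio. If $t\tau(1-\tau)\ge15$, the weights $(-1,4,-6,4,-1)$, centered at the SAA order, form an arbitrage. When $t\tau$ is not an integer, a moment criterion decides exactly when arbitrage exists, and every arbitrage requires a short position.

In general, the multiple must depend on the distribution. For $t\tau(1-\tau)\ge15$, however, one explicit average of five order statistics strictly beats SAA under all log-concave distributions. For fixed $\tau$ and densities between $1/2$ and $2$ on an interval, the largest saving that a fixed-weight average of order statistics can guarantee has exact order $(\log t)^2/t^2$. No policy of any kind can guarantee more than order $(\log t)^4/t^2$. None of these results assumes a smooth density.

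**OR/MS Subject Classification:** Inventory, stochastic models; Statistics, nonparametric.

## 1. Introduction to Policy Arbitrage

Guarantees that a data-driven policy improves on SAA are typically of two kinds. Those of the first kind use knowledge of the demand distribution, such as a parametric form or a smooth density. Those of the second kind are distribution-free, but compare worst cases. Neither tells a manager with a finite sample and an unknown distribution which adjustment to SAA will help under the distribution that she actually faces.

The Policy Averaging Approach (PAA) of Cui et al. (2025) suggests where to look. Those authors regard candidate policies as securities, and combine them with weights that sum to one and may be negative. They derive diversification gains for jointly normal candidates, and report simulations in which a misspecified policy improves a well-specified one. Their financial analogy raises a question that, to our knowledge, has not been asked: *is there an arbitrage among policies?* Here a state of the world is a demand distribution. An arbitrage is a zero-sum portfolio that is beneficial at the margin in every state.

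We answer this question for the order statistics of the sample. The $j$th smallest of $t$ observations is the SAA policy for the critical ratio $j/t$. Thus the candidates are the correct SAA policy and SAA policies that use the wrong costs.

We make three contributions. First, we exhibit an explicit arbitrage among five candidates, valid for all continuous distributions with a finite mean once $t\tau(1-\tau)\ge15$. Second, when the SAA solution is unique, we characterize the blocks of consecutive order statistics that admit arbitrage, and prove that negative weights are indispensable. Third, we measure what arbitrage is worth. It yields a policy that dominates SAA over all log-concave distributions under the same sample size condition. For densities between $1/2$ and $2$, diversifying across about $\log t$ dilations of the five-policy portfolio attains the best order of guaranteed saving among all fixed-weight averages of order statistics.

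Section 2 reviews earlier work and fixes notation. Section 3 presents the results. Section 4 gives two exact examples, Section 5 an extension to covariates, and Section 6 some open questions. The proofs are in the Appendix.

## 2. Improving on SAA for the Newsvendor Problem

### 2.1 Approaches that use knowledge of the distribution

Within a parametric family, Liyanage and Shanthikumar (2005) construct ordering rules that outperform estimation followed by optimization. Under smoothness assumptions, Reiss (1980) and Falk (1984) show that combinations of order statistics improve asymptotically on the sample quantile; see also Sheather and Marron (1990). These are the closest precedents for our work. The idea of smoothing across ranks, including with signed kernels, comes from that literature. Our existence results differ in holding at explicit sample sizes, without even requiring a density.

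For smooth objectives, Gotoh et al. (2021) show that either a robust or an optimistic perturbation generally beats SAA, by an amount of order $t^{-2}$. Which of the two works depends on the unknown distribution. Lam and Wang (2026) show that, within a broad class of perturbations of SAA, first-order gains require correct side information.

### 2.2 Distribution-free approaches

Besbes and Mouchtaki (2023) compute the exact worst-case relative regret of SAA and find a minimax policy. They express the cost of an order statistic through Bernstein polynomials, and our Proposition 1 is a marginal version of that device. Besbes and Rieger (2026) use convex combinations of order statistics to attain minimax rates under risk aversion. Both papers compare worst cases. In the opposite direction, stepwise Bayes arguments establish the admissibility of many empirical procedures when discrete distributions are allowed (Meeden et al., 1985).

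We now give our notation. Demands $d_1,\dots,d_t$ are i.i.d. with a continuous distribution function $G$ and a finite mean. Their order statistics are $d_{(1)}<\dots<d_{(t)}$. We normalize the underage cost to $\tau\in(0,1)$ and the overage cost to $\bar\tau=1-\tau$. An order $x\in\mathbb R$ has expected cost
$$\ell_G(x)=\mathbb E\big[\bar\tau(x-d)^++\tau(d-x)^+\big],\qquad \ell_G'(x)=G(x)-\tau .$$
Let
$$r=\lceil t\tau\rceil,\qquad s=t+1-r,\qquad v=t\tau\bar\tau .$$
SAA orders $d_{(r)}$, which is the unique empirical minimizer if $t\tau$ is not an integer. The *saving* of a policy $Q$, computed from the sample, is
$$\Gamma(Q;G)=\mathbb E\,\ell_G(d_{(r)})-\mathbb E\,\ell_G(Q).$$

A *zero-sum portfolio* is a vector $w\in\mathbb R^t$ with $\sum_jw_j=0$. Its payoff is
$$g_w=\sum_{j=1}^tw_jd_{(j)}=\sum_{i=1}^{t-1}a_i\Delta_i,\qquad a_i=\sum_{j>i}w_j,\qquad \Delta_i=d_{(i+1)}-d_{(i)} .$$
A *fixed-weight average* is a policy $d_{(r)}+g_w$, where $w$ may depend on $t$ and $\tau$ but not on the data or on $G$.

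**Definition 1 (Arbitrage).** A zero-sum portfolio $w$ is an *arbitrage* if, for every continuous $G$ with a finite mean, $\Gamma(d_{(r)}+\varepsilon g_w;G)>0$ for all sufficiently small $\varepsilon>0$.

## 3. Policy Arbitrage for the Newsvendor Problem

Section 3.1 determines when arbitrage exists. Section 3.2 studies the saving that can be guaranteed over a class of distributions.

### 3.1 The existence of arbitrage

The marginal cost of a portfolio is governed by a polynomial that does not depend on $G$. For $1\le i\le t-1$, define
$$e_i(u)=\begin{cases}\dfrac{ru}{i+1}-\tau,& i\ge r,\\[2mm] \bar\tau-\dfrac{s(1-u)}{t+1-i},& i<r,\end{cases}\qquad\quad K_w(u)=\sum_{i=1}^{t-1}a_i\binom tiu^i(1-u)^{t-i}e_i(u).$$

**Proposition 1.** *For every continuous $G$ with a finite mean,*
$$\frac{d}{d\varepsilon}\,\mathbb E\,\ell_G(d_{(r)}+\varepsilon g_w)\Big|_{\varepsilon=0}=\int_{-\infty}^{\infty}K_w(G(x))\,dx. \tag{1}$$
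*The portfolio $w$ is an arbitrage if and only if $K_w\le0$ on $(0,1)$ and $K_w\not\equiv0$. If $K_w$ is positive somewhere on $(0,1)$, then under some continuous $G$ with bounded support, every step $\varepsilon>0$ raises the expected cost.*

**Proposition 2.** *If $t\tau(1-\tau)\ge15$, the portfolio with payoff*
$$g^*=-d_{(r-2)}+4d_{(r-1)}-6d_{(r)}+4d_{(r+1)}-d_{(r+2)}$$
*is an arbitrage.*

The same five weights serve for every cost ratio. They also serve for skewed, multimodal and heavy-tailed demand, and for demand with gaps in its support. Intuitively, averaging over neighboring ranks removes noise in the spacings, while the short positions offset the bias that averaging creates.

We next give a complete criterion. The zero of $e_i$ is
$$m_i=\tau+\frac{(i-r+1)\tau}{r}\quad(i\ge r),\qquad m_i=\tau-\frac{(r-i)\bar\tau}{s}\quad(i<r).$$
These numbers increase strictly with $i$. All of them lie in $(0,1)$ when $t\tau$ is not an integer.

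**Proposition 3.** *Let $1\le l<h\le t$ and $D=h-l$, and suppose that $0<m_i<1$ for $l\le i<h$. Define*
$$\nu_0=1,\qquad \nu_{j+1}=\nu_j\,\frac{m_{l+j}}{1-m_{l+j}}\quad(0\le j<D).$$
*There is no arbitrage among $d_{(l)},\dots,d_{(h)}$ if and only if both Hankel matrices*
$$(\nu_{i+j})_{0\le i,j\le D/2}\qquad\text{and}\qquad(\nu_{i+j+1})_{0\le i,j\le (D-1)/2}$$
*are positive definite.*

**Corollary 1.**

(a) *If $t\tau$ is not an integer, the lowest and the highest order statistics used by an arbitrage both have negative weights.*

(b) *If $t\tau$ is not an integer, there is no arbitrage among four consecutive order statistics.*

(c) *If $t\tau(1-\tau)\ge4$, there is an arbitrage among $d_{(r-2)},\dots,d_{(r+2)}$.*

(d) *If $\tau=1/2$ and $t$ is odd, an arbitrage exists if and only if $t\ge9$.*

Part (a) gives a distribution-free reason for allowing negative weights in the PAA. Under its hypothesis, take any convex combination of order statistics other than SAA. By Proposition 1, there is a continuous distribution under which every step from SAA toward that combination is harmful.

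**Remark 1.** When $t\tau$ is not an integer, no single step size works for all continuous $G$. This follows from the classical Bayes argument. Let demand equal $0$ with probability $u$ and $1$ otherwise, and write $\ell_u$ for its cost, which is affine in $u$. Let $x_i$ be the SAA order for a sample with $i$ zeros. The cost of $d_{(r)}+g_w$ exceeds that of SAA by
$$\sum_{i=1}^{t-1}\binom tiu^i(1-u)^{t-i}\big[\ell_u(x_i+a_i)-\ell_u(x_i)\big].$$
Integrating against $du/(u(1-u))$ gives a combination, with positive coefficients, of the terms $\ell_{i/t}(x_i+a_i)-\ell_{i/t}(x_i)$. This is positive for $w\ne0$, so the policy loses for some $u$. It still loses after a small continuous noise is added to demand.

### 3.2 The value of arbitrage

Remark 1 shows that a common step size needs some restriction on demand. A scale-free restriction suffices.

**Proposition 4.** *Let $t\tau(1-\tau)\ge15$, $\kappa>0$ and $\varepsilon=(\kappa\tau\bar\tau)^2/40$. Suppose that $G$ has a density $f$ with essential supremum $M<\infty$, and that $f\ge\kappa M\,G(1-G)$ almost everywhere. Then*
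$$\Gamma(d_{(r)}+\varepsilon g^*;G)\ \ge\ \frac{\varepsilon}{M(t+1)(t+2)}\ >\ 0 .$$
*Every log-concave density satisfies the hypothesis with $\kappa=1$.*

The policy does not use $M$. Hence, at these sample sizes, SAA is inadmissible for log-concave demand. One policy beats it simultaneously under all normal, uniform, exponential and logistic distributions, among others.

We now ask how large a guaranteed saving can be. Let $\mathcal G$ be the class of distributions whose support is an interval on which the density lies between $1/2$ and $2$.

**Proposition 5.** *For each $\tau\in(0,1)$ there is $c_\tau>0$ such that, for all sufficiently large $t$,*
$$c_\tau\frac{\log^2t}{t^2}\ \le\ \sup_w\ \inf_{G\in\mathcal G}\ \Gamma(d_{(r)}+g_w;G)\ \le\ 17\,\frac{\log^2(t+1)}{t^2},$$
*where the supremum is over all zero-sum portfolios. The lower bound is achieved by*
$$d_{(r)}+\varepsilon\sum_{k\in\mathcal K}\frac{-d_{(r-2k)}+4d_{(r-k)}-6d_{(r)}+4d_{(r+k)}-d_{(r+2k)}}{k}, \tag{2}$$
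*where $\mathcal K$ consists of the powers $1,2,4,\dots$ not exceeding $t^{1/5}$, and $\varepsilon$ is of order $\log t$.*

The squared logarithm is a diversification effect. Each of the dilated portfolios in (2) has a marginal benefit of order $t^{-2}$, and these benefits add. Their exposures to the roughness of the density lie at different frequencies, so the mean square of their sum remains of order $t^{-2}$. Both the marginal benefit and the affordable position therefore grow by a factor $\log t$.

Data-dependent weights, or other candidates, cannot improve the power of $t$.

**Proposition 6.** *For every $t\ge2$, every $\tau\in(0,1)$, and every policy $Q$, possibly randomized,*
$$\inf_{G\in\mathcal G}\Gamma(Q;G)\le\frac{500\,\lceil\log_2t\rceil^4}{t^2}.$$

In particular, Proposition 6 covers the cross-validated PAA with any library of candidates. The regret of SAA on $\mathcal G$ has order $1/t$. Thus the fraction of that regret which can be removed uniformly over $\mathcal G$ is $1/t$, up to logarithmic factors.

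**Remark 2.** If constants are admitted as candidates, there is also an elementary improvement. The expected service level of SAA is $r/(t+1)$, so a small constant shift helps whenever $r/(t+1)\neq\tau$. Such a shift depends on the unit of demand. It also offers no marginal benefit when SAA is calibrated, as for $\tau=1/2$ and odd $t$. The portfolios in Propositions 2, 4 and 5 have neither limitation.

## 4. Numerical Examples

For uniform demand on $[0,1]$, formulas (4) and (5) of the Appendix give
$$\Gamma(d_{(r)}+\varepsilon g^*;G)\ge\frac{2\varepsilon-10\varepsilon^2}{(t+1)(t+2)} .$$
This bound is largest at $\varepsilon=0.1$, which gives the weights $(-0.1,\,0.4,\,0.4,\,0.4,\,-0.1)$. For this distribution, the step in Proposition 4 is therefore conservative.

The boundary case of Corollary 1(d) is $t=9$ and $\tau=1/2$. The weights $(-7,18,-22,18,-7)$ on $d_{(3)},\dots,d_{(7)}$ give
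$$K_w(u)=-126\,u^3(1-u)^3(5u^2-5u+1)^2,$$
so they form an arbitrage. Under uniform demand, the step $\varepsilon=1/85$ saves at least $1/4675$. This is about 1.9% of the regret of SAA, which is $1/88$.

## 5. Extensions

Suppose that the covariate space is divided in advance into finitely many cells, such as days of the week, and that SAA is applied within each cell. Assume that the covariate–demand pairs are i.i.d. Given the cell labels of the sample, the demands in a cell are i.i.d., and the expected cost is a weighted sum over cells.

Propositions 2 and 4 therefore apply in every cell whose sample size and conditional demand distribution meet their hypotheses. No model linking demand to the covariates is required.

## 6. Concluding Remarks

Under i.i.d. continuous demand, the order statistics admit arbitrage once $t\tau(1-\tau)\ge4$. The benefit of misspecified candidates and of negative weights, seen in the simulations of Cui et al. (2025), thus has a finite-sample counterpart that needs no normality assumption. The guaranteed savings are small, and Proposition 6 shows that this is unavoidable on $\mathcal G$.

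Two questions remain. First, for unrestricted policies, we locate the best guaranteed saving only between orders $(\log t)^2/t^2$ and $(\log t)^4/t^2$. Second, we do not know whether linear quantile regression with continuous covariates admits a similar arbitrage.

## Appendix A: Proofs

Throughout, $N=t+1$, $U_{(j)}=G(d_{(j)})$, and $n(x)$ is the number of observations not exceeding $x$. We collect three elementary facts.

First, let $B_j(u)=\binom Nju^j(1-u)^{N-j}$, so that $\int_0^1B_j=1/(N+1)$. Multiplying $N\binom tiu^i(1-u)^{t-i}$ by $u$ gives $(i+1)B_{i+1}$, and multiplying it by $1-u$ gives $(N-i)B_i$. Hence
$$NK_w=\sum_ia_i(\alpha_iB_{i+1}-\beta_iB_i),\qquad(\alpha_i,\beta_i)=\begin{cases}\big(r-\tau(i+1),\ \tau(N-i)\big),&i\ge r,\\ \big(\bar\tau(i+1),\ s-\bar\tau(N-i)\big),&i<r.\end{cases}\tag{3}$$

Second, put $U_{(0)}=0$ and $U_{(N)}=1$. The spacings $V_i=U_{(i+1)}-U_{(i)}$ satisfy $\mathbb EV_i=1/N$ and $\mathbb EV_iV_j=(1+\mathbf 1_{i=j})/(N(N+1))$. For $Z=\sum_{i=1}^{t-1}a_iV_i$, this gives
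$$\mathbb E[(U_{(r)}-\tau)Z]=\frac{(r-\tau(N+1))\sum_ia_i+\sum_{i<r}a_i}{N(N+1)},\qquad \mathbb EZ^2=\frac{\sum_ia_i^2+(\sum_ia_i)^2}{N(N+1)}.\tag{4}$$
By (1) for uniform demand, the first of these quantities equals $\int_0^1K_w$.

Third, if $G$ has a density bounded by $M$, then
$$\ell_G(x+y)\le\ell_G(x)+(G(x)-\tau)y+My^2/2.\tag{5}$$

### Appendix A1: Proof of Proposition 1

The function $\ell_G$ is convex, differentiable and 1-Lipschitz, and $\mathbb E|g_w|<\infty$. By dominated convergence, the derivative in (1) equals $\mathbb E[(U_{(r)}-\tau)g_w]$.

We have $\Delta_i=\int\mathbf 1\{n(x)=i\}\,dx$. Put $u=G(x)$. The event $n(x)=i$ has probability $\binom tiu^i(1-u)^{t-i}$. Given this event, $i$ of the values $G(d_j)$ are independent and uniform on $(0,u)$, and the others are independent and uniform on $(u,1)$. Therefore $\mathbb E[U_{(r)}-\tau\mid n(x)=i]=e_i(u)$. Fubini's theorem now gives (1).

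Suppose that $K_w\le0$ and $K_w\not\equiv0$. Since $G$ is continuous and takes every value in $(0,1)$, the set $\{x:K_w(G(x))<0\}$ is open and nonempty. So the derivative is negative, and $w$ is an arbitrage. If $K_w\equiv0$, the derivative vanishes, and convexity rules out any saving.

Finally, suppose that $K_w(u_0)>0$. Spread mass $u_0$ uniformly on $[0,1]$, and mass $1-u_0$ uniformly on $[b+1,b+2]$. The derivative is $bK_w(u_0)+O(1)$, which is positive for large $b$. By convexity, every positive step then raises the cost. ∎

### Appendix A2: Proof of Proposition 2

Put $\phi=r-t\tau$ and
$$R=r\bar\tau=v+\phi\bar\tau,\qquad S=s\tau=v+(1-\phi)\tau,\qquad T=R+S\in[2v,2v+1].$$
Our estimates use only $0\le\phi\le1$ and $v\ge15$. They therefore remain valid under the exchange $(r,\tau,\phi)\leftrightarrow(s,\bar\tau,1-\phi)$.

For $g^*$, we have $(a_{r-2},a_{r-1},a_r,a_{r+1})=(1,-3,3,-1)$. By (3),
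$$\begin{aligned}-NK_w={}&(R-2\tau)B_{r+2}-(3R+S-4\tau)B_{r+1}+3TB_r\\&-(3S+R-4\bar\tau)B_{r-1}+(S-2\bar\tau)B_{r-2}.\end{aligned}\tag{6}$$
Fix $u\in(0,1)$, and define positive numbers $x,y,z$ by
$$x^2=(R-2\tau)B_{r+2},\qquad y^2=(S-2\bar\tau)B_{r-2},\qquad z^2=(2T+5)B_r.$$

*Step 1: the negative terms.* We have $B_{r+1}^2=\rho B_rB_{r+2}$, where
$$\rho=1+\frac{t+2}{(r+1)(s-1)}.$$
The product $(r+1)(s-1)=(t\tau+1+\phi)(t\bar\tau-\phi)$ is concave in $\phi$. Its values at $\phi=0$ and $\phi=1$ are $tv+t\bar\tau$ and $tv-t+3t\bar\tau-2$. Both are at least $(t+2)(v-1)$, because $v\le t\bar\tau\le t$. Hence $\rho\le v/(v-1)$.

Write $3R+S-4\tau=4(R-2\tau)+\eta$, where $\eta=4\tau-R+S$ satisfies $|\eta|\le5$. Then
$$\rho\,\frac{(3R+S-4\tau)^2}{4(R-2\tau)}=\rho\Big(2T+\frac{\eta^2}{4(R-2\tau)}\Big)\le2T+\frac{4v+2}{v-1}+\frac{15}{14}\cdot\frac{25}{52}<2T+5.$$
It follows that $(3R+S-4\tau)B_{r+1}\le2xz$. By symmetry, $(3S+R-4\bar\tau)B_{r-1}\le2yz$.

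*Step 2: the cross term.* We have
$$rs=tv+t(\phi\bar\tau+(1-\phi)\tau)+\phi(1-\phi)\le N(v+1).$$
Therefore
$$\frac{\sqrt{B_{r+2}B_{r-2}}}{B_r}=\sqrt{\frac{r(r-1)s(s-1)}{(r+1)(r+2)(s+1)(s+2)}}\le\frac{rs}{(r+2)(s+2)}\le\frac1{1+2N/(rs)}\le\frac{v+1}{v+3}.$$
Also $2\sqrt{(R-2\tau)(S-2\bar\tau)}\le T-2$, and $T-2\ge2(v-1)$. Thus
$$2xy\le\Big(T-2-\frac{4(v-1)}{v+3}\Big)B_r\le\Big(T-\frac{46}9\Big)B_r.$$

*Step 3: completing the square.* Substituting these bounds into (6) gives
$$\begin{aligned}-NK_w&\ge x^2+y^2-2xz-2yz+3TB_r\\&=(x+y-z)^2-2xy+(T-5)B_r\ \ge\ B_r/9\ >\ 0.\end{aligned}$$
Proposition 1 completes the proof. ∎

### Appendix A3: Proof of Proposition 3

We use the classical duality between moment sequences and nonnegative polynomials. Put $\xi=u/(1-u)$. Each $e_i$ is a positive multiple of $u-m_i$, and
$$u^i(1-u)^{t-i}(u-m_i)=(1-u)^N\big[(1-m_i)\xi^{i+1}-m_i\xi^i\big].\tag{7}$$
Portfolios supported on the ranks $l,\dots,h$ correspond to arbitrary values of $a_l,\dots,a_{h-1}$. Hence $-K_w=(1-u)^N\xi^lP(\xi)$, where $P$ ranges over the span of the $D$ linearly independent polynomials
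$$(1-m_{l+j})\xi^{j+1}-m_{l+j}\xi^j,\qquad0\le j<D.$$
Define a linear functional on polynomials of degree at most $D$ by $\Lambda(\xi^j)=\nu_j$. It vanishes on these $D$ polynomials, so their span is its kernel. By Proposition 1, an arbitrage exists exactly when this kernel contains a nonzero polynomial that is nonnegative on $[0,\infty)$.

Every polynomial $P$ that is nonnegative on $[0,\infty)$ is a sum of terms of the forms $p^2$ and $\xi p^2$, each of degree at most $\deg P$ (Pólya and Szegő, 1976, Part VI). The two Hankel matrices represent the quadratic forms $\Lambda(p^2)$ and $\Lambda(\xi p^2)$. If both are positive definite, then $\Lambda(P)>0$ for every such $P\ne0$, and there is no arbitrage.

Otherwise, some nonzero $P_0$ of the form $p^2$ or $\xi p^2$ has $\Lambda(P_0)\le0$. Since $\Lambda(1)=1$, the polynomial $P_0-\Lambda(P_0)$ is nonzero, nonnegative and in the kernel. ∎

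### Appendix A4: Proof of Corollary 1

(a) Let $l$ and $h$ be the lowest and highest ranks used. By (7), $K_w/(1-u)^N$ is a polynomial in $\xi$. Its lowest and highest coefficients are positive multiples of $-a_l=w_l$ and $a_{h-1}=w_h$. If the polynomial is nonpositive on $(0,\infty)$, both must be negative.

(b) For $D\le3$, both matrices have size at most two. Their entries are positive. Their determinants are also positive, because $\nu_{j+1}/\nu_j$ increases strictly.

(c) Take $l=r-2$ and $h=r+2$, with $R,S$ as in Appendix A2. Since $R,S\ge v\ge4$, these ranks exist and the relevant $m_i$ lie in $(0,1)$. Put $\lambda_k=(\bar\tau/\tau)^k\nu_{k+2}/\nu_2$. This rescaling does not affect definiteness. We obtain $\lambda_0=1$ and
$$\lambda_1=1+\frac1{R-\tau},\qquad\lambda_2=\lambda_1\Big(1+\frac2{R-2\tau}\Big).$$
The formulas for $\lambda_{-1},\lambda_{-2}$ have $(S,\bar\tau)$ in place of $(R,\tau)$. The $3\times3$ Hankel determinant is
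$$(\lambda_2-\lambda_1^2)(\lambda_{-2}-\lambda_{-1}^2)-(\lambda_1\lambda_{-1}-1)^2.\tag{8}$$
Let $p_\pm=\lambda_{\pm1}-1\in(0,1/3]$. The first product in (8) equals
$$\frac{p_+p_-\lambda_1\lambda_{-1}}{(1-2\tau/R)(1-2\bar\tau/S)}\le\frac{(16/9)\,p_+p_-}{1-2/v}<4p_+p_-\le(\lambda_1\lambda_{-1}-1)^2.$$
So (8) is negative, and Proposition 3 gives an arbitrage.

(d) Here $r=s=(t+1)/2$. Centered at rank $r$, the sequence is
$$\lambda_k=\prod_{j=1}^{|k|}\frac{r+j}{r-j},\qquad|k|<r.$$
For $r\ge3$, (8) is nonpositive exactly when $\lambda_2-\lambda_1^2\le\lambda_1^2-1$. This reduces to $r+1\le2(r-2)$, that is, $t\ge9$.

It remains to exclude $t\le7$. The case $t=1$ is trivial, and the proof of (b) covers $t=3$. For $t=5$, we have $(\lambda_0,\lambda_1,\lambda_2)=(1,2,10)$. The leading minors of the two matrices are $10,6,27$ and $2,3$.

For $t=7$, we have $(\lambda_0,\dots,\lambda_3)=(1,5/3,5,35)$. The $3\times3$ matrix has leading minors $5,20/9,16/9$. On symmetric and antisymmetric vectors, the $4\times4$ matrix reduces to
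$$\begin{pmatrix}36&20/3\\20/3&8/3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}34&10/3\\10/3&2/3\end{pmatrix}.$$
Both are positive definite, so there is no arbitrage. ∎

### Appendix A5: Proof of Proposition 4

By Appendix A2, $K_w\le0$. Using $f\le M$ and then (4),
$$\int K_w(G(x))\,dx\le\frac1M\int_0^1K_w(u)\,du=-\frac2{MN(N+1)}.$$

Where $0<G<1$, the function $\log(G/(1-G))$ has derivative at least $\kappa M$. Hence
$$\kappa M\Delta_i\le\log\frac{U_{(i+1)}}{U_{(i)}}+\log\frac{1-U_{(i)}}{1-U_{(i+1)}}=\frac{E_i}i+\frac{E_i'}{t-i}.$$
Each of the families $(E_i)$ and $(E_i')$ consists of independent standard exponential variables (Rényi, 1953). We do not need independence between the two families.

For $r-2\le i\le r+1$, we have $1/i\le\bar\tau/(v-2)$ and $1/(t-i)\le\tau/(v-2)$. Also $\mathbb E(3E_i+E_j)^2=26$ for $i\ne j$. By Minkowski's inequality, each of $3\Delta_r+\Delta_{r-2}$ and $3\Delta_{r-1}+\Delta_{r+1}$ has mean square at most $26/(\kappa M(v-2))^2$. The payoff $g^*$ is the difference of these nonnegative variables, so
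$$\mathbb E(g^*)^2\le\frac{52}{(\kappa M(v-2))^2}.$$
Now (5) gives
$$\Gamma\ge\frac\varepsilon M\Big[\frac2{N(N+1)}-\frac{26\,\varepsilon}{\kappa^2(v-2)^2}\Big].$$
Since $v\ge15$ and $t\ge60$, the last fraction is at most $\frac{26}{40}(\frac{15}{13})^2t^{-2}\le1/(N(N+1))$. This proves the bound.

If $f$ is log-concave, then $f$ is bounded and $f\circ G^{-1}$ is concave on $(0,1)$ (Bobkov, 1996). A nonnegative concave function with supremum $M$ is at least $M\min(u,1-u)\ge Mu(1-u)$. So $\kappa=1$ is valid. ∎

### Appendix A6: Proof of Proposition 5

For $G\in\mathcal G$, the function $q=(G^{-1})'$ lies in $[1/2,2]$, and the right side of (1) is $\int_0^1K_wq$. Implied constants below depend only on $\tau$.

**Lower bound.** Let $g_k$ be the numerator of the $k$th term in (2), let $K_k$ be its polynomial, and let $g=\sum_{k\in\mathcal K}g_k/k$.

*Step 1: differences of Bernstein polynomials.* We claim that, uniformly for $|j-r|\le2t^{1/5}$,
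$$\|B_{j+1}-B_j\|_{L^1}=O(t^{-3/2}),\qquad\Big\|\sum_{i=0}^4(-1)^i\binom4iB_{j+i}\Big\|_{L^1}=O(t^{-3}).\tag{9}$$
Put $z=B_{j+1}/B_j$ and $\gamma=1/(N-j)+1/(j+1)=O(1/t)$. For $0\le i\le4$, we have $B_{j+i}=\pi_iz^iB_j$, where
$$\pi_i=\prod_{0\le p<i}\frac{1-p/(N-j)}{1+p/(j+1)}=1-\binom i2\gamma+O(t^{-2}).$$
All the $B_{j+i}$ have the same integral. Under the probability density $(N+1)B_j$, it follows that
$$\mathbb Ez^i=1/\pi_i=1+\binom i2\gamma+O(t^{-2}).$$
Thus $\mathbb E(z-1)^2=O(1/t)$ and $\mathbb E(z-1)^4=O(t^{-2})$. The first of these estimates gives the first part of (9). The second part follows from the Cauchy–Schwarz inequality and
$$\sum_{i=0}^4(-1)^i\binom4i\pi_iz^i=(z-1)^4-6\gamma z^2(z-1)^2+O(t^{-2})(1+z^4).$$

*Step 2: the marginal benefits add.* Let $w$ be the weights of $g_k$. On the four consecutive blocks of length $k$ that start at $i=r-2k$, the coefficients $a_i$ are $1,-3,3,-1$. On these blocks, $\alpha_i$ and $\beta_i$ in (3) equal $v+O(k)$. Since $a_{j-1}-a_j=w_j$,
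$$NK_k=v\sum_jw_jB_j+\sum_{|j-r|\le2k}c_jB_j,\qquad c_j=O(k).$$
Integrating and using (4) shows that $\sum_jc_j=-2k$.

A fourth difference with step $k$ is a sum of $k^4$ fourth differences with step one. Hence (9) gives
$$\|NK_k+2kB_r\|_{L^1}=O(k^4t^{-2}+k^3t^{-3/2})=o(k/t),$$
uniformly for $k\le t^{1/5}$. Because $1/2\le q\le2$, we obtain $\int K_kq\le-k/(2t^2)$ for large $t$. Summing over $k$,
$$\mathbb E[(U_{(r)}-\tau)g]\le-\frac{|\mathcal K|}{2t^2}.\tag{10}$$

*Step 3: the mean square remains $O(t^{-2})$.* Extend $G^{-1}$ to the real line with slope one. The variable $|U_{(r+j)}-U_{(r)}|$ has a beta distribution with mean $|j|/N$ and variance at most $|j|/N^2$. Replacing $d_{(r+j)}$ by $G^{-1}(U_{(r)}+j/N)$ therefore causes a root mean square error of at most $2\sqrt{|j|}/N$.

Make this replacement throughout $g$, and call the result $H(U_{(r)})$. The total root mean square error is $O(N^{-1}\sum_{k\in\mathcal K}k^{-1/2})=O(1/t)$.

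We bound $H$ by the standard Littlewood–Paley argument. We have $H=\psi*q$, where $\psi$ is a step function supported in $[-\delta,\delta]$ and $\delta=2t^{1/5}/N$. With $x_k=|\lambda|k/N$, its Fourier transform satisfies
$$|\hat\psi(\lambda)|=\sum_{k\in\mathcal K}\frac{16\sin^4(x_k/2)}{Nx_k}\le\frac1N\sum_{k\in\mathcal K}\min\Big(x_k^3,\frac{16}{x_k}\Big)\le\frac{26}N,$$
since the $x_k$ form a geometric sequence with ratio two.

Partition the line into intervals $I$ of length $\delta$. On $I$, the function $H$ depends only on the values of $q$ on $I$ and its two neighbors. Plancherel's theorem thus gives $\int_IH^2\le12\,\delta\,(26/N)^2$.

The density $b$ of $U_{(r)}$ is unimodal, and its maximum is $O(\sqrt t)$ by Stirling's formula. Hence $\sum_I\delta\sup_Ib\le1+2\delta\max b=O(1)$, and so $\mathbb EH(U_{(r)})^2=O(t^{-2})$. We conclude that $\mathbb Eg^2\le C_0/t^2$, where $C_0$ depends only on $\tau$.

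*Step 4: the step size.* Take $\varepsilon=|\mathcal K|/(4C_0)$. By (5) with $M=2$, and by (10), every $G\in\mathcal G$ satisfies
$$\Gamma(d_{(r)}+\varepsilon g;G)\ge\frac{\varepsilon|\mathcal K|}{2t^2}-\frac{C_0\varepsilon^2}{t^2}=\frac{|\mathcal K|^2}{16C_0t^2}.$$
Since $|\mathcal K|\ge(\log_2t)/5$, the lower bound follows.

**Upper bound.** Let $\mathcal L=\log(t+1)$. Draw $\lambda\in[0,t]$ with density $1/((1+\lambda)\mathcal L)$, and draw an independent uniform phase $\vartheta\in[0,2\pi]$. Define a random $G\in\mathcal G$ by
$$G^{-1}(0)=0,\qquad q(u)=1+\tfrac12\cos(\lambda u+\vartheta).$$
Let $\bar\Gamma(a)$ be the saving of $d_{(r)}+g_w$, averaged over $G$. It is concave in $a$, and $\bar\Gamma(0)=0$. It suffices to bound $\bar\Gamma$.

Let $A(u)=a_i$ on $(U_{(i)},U_{(i+1)})$ for $1\le i<t$, and let $A=0$ elsewhere. Then $g_w=\int Aq$ and $Z=\int A$. Averaging over the phase gives
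$$\|a\|^2:=\mathbb Eg_w^2=\mathbb EZ^2+\tfrac18\,\mathbb E|\hat A(\lambda)|^2 .$$
By (4), $\sum_ia_i^2\le N(N+1)\|a\|^2$. So $\|\cdot\|$ is a norm, and $\mathbb E\int A^2\le(N+1)\|a\|^2$.

For $x\in[0,1]$ and $y\ge0$, the Fourier transform of $\mathbf 1_{[0,x]}$ at $y$ has modulus at most $3/(1+y)$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\Big|\int_0^xA\Big|\le\int_0^\infty\frac{|\hat A(y)|}{1+y}\,dy\le\mathcal L\,\big(\mathbb E_\lambda|\hat A(\lambda)|^2\big)^{1/2}+\Big(\frac\pi N\int A^2\Big)^{1/2}.$$
Set $x=U_{(r)}$ and take expectations. This gives $|\sum_{i<r}a_i|/N\le(3\mathcal L+3)\|a\|$. Also $|\sum_ia_i|/N=|\mathbb EZ|\le\|a\|$ and $|r-\tau(N+1)|\le2$. The phase average of $q$ is one, so (4) yields, for large $t$,
$$\big|\mathbb E[(U_{(r)}-\tau)g_w]\big|\le4\mathcal L\|a\|/t.$$

The remainder $\ell_G(x+y)-\ell_G(x)-(G(x)-\tau)y$ is always nonnegative. It is at least $y^2/4$ when $x$ and $x+y$ both lie in the support of $G$.

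Suppose that $\|a\|\le20\mathcal L/t$. Then $\sum_ia_i^2=O(\mathcal L^2)$, and the Cauchy–Schwarz inequality gives $|g_w|=O(\mathcal L)(\max_iV_i)^{1/2}$. Outside an event of probability $O(t^{-10})$, we have $\max_iV_i\le t^{-1/2}$ and $\tau/2\le U_{(r)}\le(1+\tau)/2$. In that case, $d_{(r)}+g_w$ lies in the support for large $t$. On the exceptional event, $g_w^2=O(\mathcal L^2)$. Therefore, uniformly on this ball,
$$\bar\Gamma(a)\le\frac{4\mathcal L}t\|a\|-\frac{\|a\|^2}4+o(t^{-2}).$$
For large $t$, the right side is at most $17\mathcal L^2/t^2$ on the ball and is negative on its boundary. By concavity, $\bar\Gamma$ is also negative outside the ball. ∎

### Appendix A7: Proof of Proposition 6

We use a Pólya tree prior (Lavine, 1992) under which SAA is almost a Bayes policy. Let $h=\lceil\log_2t\rceil$ and $b=40h^2$. Split $[0,1]$ dyadically $h$ times. Each internal interval $I$ gives the fraction $(1+Y_I)/2$ of its mass to its left half. These fractions are independent $\mathrm{Beta}(b,b)$ variables, and the density is constant on each leaf.

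Let $W(Y)$ be the maximum of $\sum_I|Y_I|$ over paths from the root to a leaf. The density lies between $1-W(Y)$ and $e^{W(Y)}$. So $W(Y)\le1/2$ implies $G\in\mathcal G$.

The splits remain independent under the posterior. Hence the posterior mean distribution $\bar G$ is the tree with parameters $\bar Y_I=\mathbb E[Y_I\mid\text{data}]$.

*Step 1: both trees usually lie in $\mathcal G$.* The variable $Y_I$ is symmetric, and
$$\mathbb EY_I^{2k}=\prod_{j=1}^k\frac{2j-1}{2b+2j-1}\le\frac{(2k-1)!!}{(2b)^k}.$$
Thus $\mathbb Ee^{\lambda Y_I}\le e^{\lambda^2/(4b)}$. Since $W$ is a maximum of at most $4^h$ signed sums of $h$ terms,
$$\mathbb Ee^{\lambda W(Y)}\le4^he^{h\lambda^2/(4b)}\qquad(\lambda>0).$$
By Jensen's inequality, the same bound holds for $W(\bar Y)$. Take $\lambda=b/h$. Each of the events $W(Y)>1/2$ and $W(\bar Y)>1/2$ then has probability at most $4^he^{-10h}\le t^{-8}$.

*Step 2: $\bar G$ tracks the empirical distribution.* Suppose that $I$ contains $n_I$ observations, of which $n_{I0}$ are in its left half. Its posterior mean split is $\theta=(b+n_{I0})/(2b+n_I)$, so $\theta n_I-n_{I0}=-b\bar Y_I$.

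Put $F(x)=t\bar G(x)-n(x)$. If $I=[x_0,x_1]$ has midpoint $x'$, then
$$F(x')=(1-\theta)F(x_0)+\theta F(x_1)-b\bar Y_I.$$
Since $F(0)=F(1)=0$, induction gives $|F|\le bW(\bar Y)$ at every leaf endpoint.

Assume that $W(\bar Y)\le1/2$, and let $[x_0,x_1]$ be the leaf containing $d_{(r)}$. Almost surely $n(x_0)\le t\tau\le n(x_1)$. The leaf has $\bar G$-mass at most $2/t$. Therefore
$$|\bar G(d_{(r)})-\tau|\le(b/2+2)/t\le22h^2/t.$$
The density of $\bar G$ is at least $1/2$, so
$$\ell_{\bar G}(d_{(r)})-\min_x\ell_{\bar G}(x)\le(\bar G(d_{(r)})-\tau)^2\le484h^4/t^2.$$

*Step 3: conclusion.* For distributions on $[0,1]$, truncating $Q$ to $[0,1]$ can only raise its saving. After truncation, all cost differences lie in $[-1,1]$. Since $\ell_G$ is linear in $G$, the posterior expected cost of an order $x$ is $\ell_{\bar G}(x)$. By Steps 1 and 2, the prior mean of the saving is at most $484h^4/t^2+t^{-8}$.

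If $Q$ saves at least $\gamma>0$ throughout $\mathcal G$, the same prior mean is at least $\gamma(1-t^{-8})-t^{-8}$. For $t\ge2$, these two bounds give $\gamma\le500h^4/t^2$. ∎
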